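# Only the Clock Changes: Why Do GLU and non-GLU Networks Generalize Alike?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2026) trace the advantage of Gated Linear Units (GLU) to a better conditioned neural tangent kernel (NTK). They also observe, without a proof, that gating leaves the generalization gap at a given training loss unchanged. We explain this in the kernel regime with squared loss. After a linear change of time, ReGLU and ReLU networks with biases pass through asymptotically the same functions, on training inputs and on unseen inputs. The result holds for any two depths, for every input distribution on the sphere, and uniformly in time up to exact interpolation of noisy labels. For targets of bounded RKHS norm, the discrepancy after an initial transient vanishes once $\log n/\log d\to\infty$, and this condition cannot be dropped. Consequently, the plots of generalization gap against training loss coincide. For a fixed atomless distribution, the ratio of the numbers of gradient steps needed to reach the same function is the limiting ratio of the NTK condition numbers. For GEGLU and SwiGLU we prove the corresponding statements for training predictions and population scaling laws.

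## 1. Introduction

A gated linear unit multiplies an activation by a second linear map of the input (Dauphin et al., 2017; Shazeer, 2020):
$$\mathrm{GLU}_\phi(x)=(\mathbf Px)\odot\phi(\mathbf Wx).$$
To locate the benefit of this design, Lyu et al. (2026) split the population loss as
$$\mathcal L_{\mathcal D}(f)=\underbrace{\mathcal L_S(f)}_{\text{training error}}+\underbrace{\mathcal L_{\mathcal D}(f)-\mathcal L_S(f)}_{\text{generalization gap}}.$$
For the first term, they estimate the NTK condition numbers of two-layer networks on Gaussian inputs. For the second, they plot the gap against the training loss and find experimentally that the gated and non-gated plots overlap.

Two questions remain. *(1) A condition number gives a worst-case bound on the training loss. Does it measure the actual speed-up, including on test data?* And *(2) why should two different architectures have the same gap?* The second question is puzzling because gating makes the NTK more diagonal, and a diagonal kernel fits the training set without learning anything.

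Our answer is that **the two networks follow the same path in function space, and the ratio of their condition numbers is the ratio of their speeds along it.**

ReLU NTKs of all depths are known to share the reproducing kernel Hilbert space (RKHS) of the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021; Bietti & Bach, 2021). That is an equivalence up to constant factors, which leaves room for different gaps. The gap is largest when a network fits label noise, and in fixed dimension such predictors stay away from the regression function (Rakhlin & Zhai, 2019; Haas et al., 2023). We therefore have to show that the two networks make *the same mistakes at the same test points*.

The paper makes three contributions.

- We bound the distance between the gated and non-gated trajectories, with no assumption on the input distribution (Thm. 3.1). The ratio of condition numbers converts one step count into the other (Thm. 3.2).
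- For ReGLU, GEGLU and SwiGLU, we show that gating changes a population learning curve $t^{-\beta}$, $\beta<1$, only by an explicit constant factor (Thm. 4.2).
- We prove that the plots of gap against training loss coincide (Thm. 5.1), and show that two hypotheses of the trajectory comparison are needed (Prop. 5.2).

## 2. Preliminary

### 2.1 Gated and Non-gated Kernels

Inputs lie on the unit sphere $\mathbb S^{d-1}$, $d\ge2$, as they do after RMS normalization. A bias of variance $b\in(0,1)$ is included by feeding the network $\bar x=(\sqrt{1-b}\,x,\sqrt b)$. Put
$$\rho=x^\top x',\qquad u=\bar x^\top\bar x'=b+(1-b)\rho .$$
Let $F(u)=2\,\mathbb E[\phi(Z)\phi(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $u$. The two-layer non-GLU and GLU NTKs are
$$K=\omega F(u)+uF'(u),\qquad \tilde K=u\,\big[(\omega+1)F(u)+uF'(u)\big].\tag{1}$$
Here $\omega>0$ is the relative learning rate of the output layer. When $\omega$ is the ratio of width to input dimension, these are the kernels of Lyu et al. up to a common factor. For ReLU,
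$$F(u)=\psi(u):=\tfrac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)\,u\big).$$

With $L\ge1$ hidden layers, the NTK is $K_L$, where (Jacot et al., 2018; Yang, 2020)
$$u_0=K_0=u,\qquad u_{l+1}=g_l(u_l),\qquad K_{l+1}=u_{l+1}+g_l'(u_l)K_l .\tag{2}$$
A ReLU layer has $g_l(u)=\psi(u)$, and a ReGLU layer has $g_l(u)=u\psi(u)$. We regard every kernel as a power series $K=\sum_kK[k]\rho^k$.

### 2.2 Training in the Kernel Regime

Let $\mathcal D$ be a distribution on $\mathbb S^{d-1}\times[-1,1]$, with input marginal $\mu$ and regression function $f^*(x)=\mathbb E[y\mid x]$. The training set $S$ consists of $n\ge2$ independent draws. Gradient flow on the squared loss, started from zero output, is
$$f_0=0,\qquad \partial_tf_t=-\frac1n\sum_{i=1}^n\big(f_t(x_i)-y_i\big)K(\cdot,x_i).\tag{3}$$
Its Euler discretization gives the gradient descent iterates $f^{(k)}$. Tildes refer to a second kernel $\tilde K$.

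Write $\|h\|_S^2=\frac1n\sum_i|h(x_i)|^2$ and $\|h\|_p=\|h\|_{L^p(\mu)}$. Bold letters denote kernel matrices, and $\kappa$ is the condition number. The largest eigenvalue of the integral operator of $K$ on $L^2(\mu)$ is $\lambda_1(K)$.

### 2.3 The Laplace Kernel and the Cusp

Our reference kernel is
$$\Lambda=e^{-\sqrt{1-\rho}}=e^{-\|x-x'\|/\sqrt2}.$$
Its RKHS $\mathcal H$ consists of the restrictions of functions in the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$, with equivalent norm (Wendland, 2004, Ch. 10).

We say that $K$ has **cusp** $\gamma>0$ if all $K[k]$ are positive and
$$K[k]=\frac{\gamma}{2\sqrt\pi}\,k^{-3/2}+O(k^{-5/2}).$$
For our kernels, $\gamma$ is the slope in $K(\rho)\approx K(1)-\gamma\sqrt{1-\rho}$.

**Proposition 2.1.** *Every kernel (2) has a cusp. For ReLU, both kernels (1) have cusp $\gamma_*=\sqrt{2(1-b)}/\pi$.*

**Assumption 2.2.** Either $f^*\in\mathcal H$, in which case we set $(M,\alpha)=(\|f^*\|_{\mathcal H},\frac12)$, or $f^*$ is Lipschitz, in which case $\alpha=\frac1{2d}$ and $M=M(d,f^*)$ is the constant of Lemma B.5.

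## 3. Optimization in Kernel Regime: Gating is a Change of Clock

### 3.1 ReGLU and ReLU Follow the Same Path

Let $\mathcal N(\delta)$ be the least number of sets of diameter at most $\delta$ that cover the support of $\mu$. Define
$$\varepsilon_n=\min\Big\{\sqrt{\tfrac{\log d}{\log n}},\ \inf_{\delta>0}\Big(\delta+\tfrac{\mathcal N(\delta)}n\Big)\Big\},\qquad B_{n,t}=M\Big(\frac1n+\frac1t\Big)^{\alpha}.$$
If $\mathcal N(\delta)=O(\delta^{-k})$, then $\varepsilon_n=O(n^{-1/(k+1)})$.

**Theorem 3.1.** *Let $K,\tilde K$ have cusps $\gamma,\tilde\gamma$. There is a constant $C$, depending only on these two power series, with the following property. For all $d,n\ge2$, every $\mathcal D$ satisfying Assumption 2.2, and all $t\in(0,\infty]$, the difference $h_t=f_{t/\gamma}-\tilde f_{t/\tilde\gamma}$ satisfies:*

*1) on the training inputs, $\ \mathbb E\|h_t\|_S\le C(\varepsilon_n^{1/2}+B_{n,t})$;*

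*2) on unseen inputs, $\ \mathbb E\|h_t\|_1\le C(\varepsilon_n^{1/4}+B_{n,t})$.*

The measure $\mu$ may have atoms, be singular, or mix components of different dimensions. The noise may depend on $x$.

### 3.2 Proof Sketch of Theorem 3.1

The full proof is in App. B. It compares each network with the Laplace kernel.

**1) Isolating the effect of the architecture.** Normalize the cusp to $1$. The Taylor coefficients of $K-\Lambda$ are then dominated by those of the smoother kernel $\Gamma=2\Lambda-\Lambda^2$.

**2) Passing from time to resolvents.** The flow is a contour integral of ridge predictors with complex ridge $s$. Their test errors are distributed as leave-one-out residuals,
$$\frac{[(\mathbf K+s\mathbf I)^{-1}\mathbf y]_i}{[(\mathbf K+s\mathbf I)^{-1}]_{ii}}.$$
The denominators can differ by many orders of magnitude. Closeness of two kernel matrices in the semidefinite order therefore does not control these ratios.

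**3) Using the Hadamard product.** The identity $2\boldsymbol\Lambda-\boldsymbol\Lambda\odot\boldsymbol\Lambda=\boldsymbol\Gamma$ forces every column $c$ of $(\boldsymbol\Lambda+r\mathbf I)^{-1}$ to satisfy $c^\top\boldsymbol\Gamma c\le2$. This holds for all point sets and all $r>0$. So however ill-conditioned the matrix is, its inverse is bounded in exactly the norm that measures the change of architecture.

### 3.3 The Condition Number is the Exchange Rate

Stability limits the step size of gradient descent to about $2/\lambda_1$. We give each network half of its own limit.

**Theorem 3.2.** *Let $K,\tilde K$ have cusps $\gamma,\tilde\gamma$. Fix $d$ and $\mathcal D$, with $\mu$ atomless and Assumption 2.2 in force. Put*
$$\chi=\frac{\tilde\gamma\,\lambda_1(K)}{\gamma\,\lambda_1(\tilde K)}.$$
*As $n\to\infty$, the following hold in probability.*

*1) $\kappa(\mathbf K)/\kappa(\tilde{\mathbf K})\to\chi$.*

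*2) Use step sizes $1/\lambda_1(K)$ and $1/\lambda_1(\tilde K)$. For any deterministic step counts $k_n,\tilde k_n\to\infty$ with $k_n/\tilde k_n\to\chi$,*
$$\|f^{(k_n)}-\tilde f^{(\tilde k_n)}\|_S+\|f^{(k_n)}-\tilde f^{(\tilde k_n)}\|_1\to0 .$$

**Corollary 3.3.** *Let $r_{\rm eff}=1/\lambda_{\max}(\mathbb E\,\bar x\bar x^\top)$.*

*1) For the two-layer ReLU and ReGLU kernels (1),*
$$\frac{\omega}{\pi(\omega+2)}\,r_{\rm eff}\le\chi\le\pi\,r_{\rm eff}.$$

*2) For $L$ ReLU layers against $L$ ReGLU layers,*
$$\chi\ge\frac{2^{(L+1)/2}}{3\pi L(L+1)}.$$

The proofs are in App. C. For centered isotropic inputs and $b=1/(d+1)$, we have $r_{\rm eff}=d+1$. The factor of order $d$ that Lyu et al. found in the condition number is then the large-sample speed-up of the predictor itself.

### 3.4 An Intuitive View: The Gate is Flat on the Diagonal

The gate multiplies the kernel by $u=1-\frac{1-b}2\|x-x'\|^2$. This factor suppresses interactions between distant inputs, which lowers $\lambda_1$ and permits a larger step. For nearby inputs it equals $1$ to first order, so the cusp survives. Late training is governed by the cusp.

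## 4. Training Dynamics in the Kernel Regime: Smooth Gates and Scaling Laws

GELU and SiLU kernels have no cusp, but part of the argument needs less. Say that $(K,\tilde K)$ has **ratio** $\nu\in(0,\infty)$ if all their coefficients are positive and $\tilde K[k]/K[k]\to\nu$. Two kernels with cusps have ratio $\tilde\gamma/\gamma$.

**Proposition 4.1.** *The pair (1) has ratio $1$ for ReLU/ReGLU, ratio $1$ for SiLU/SwiGLU, and ratio $2$ for GELU/GEGLU.*

**Theorem 4.2.** *Let $(K,\tilde K)$ have ratio $\nu$, and fix any $d$ and $\mathcal D$.*

*1) As $n,T\to\infty$, $\ \sup_{t\ge T}\mathbb E\|f_{\nu t}-\tilde f_t\|_S\to0$.*

*2) Replace the sample average in (3) by the expectation under $\mathcal D$. Let $\mathcal E>0$ be nonincreasing on $[1,\infty)$, with $t^\beta\mathcal E(t)$ nondecreasing for some $\beta\in[0,1)$. If $\|f_t-f^*\|_2^2=O(\mathcal E(t))$, then*
$$\|f_{\nu t}-\tilde f_t\|_2^2=o(\mathcal E(t)).$$

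The proofs are in App. D. In part 2 the networks are much closer to each other than the scale $\mathcal E$ of their error. In particular, an excess loss $\sim Ct^{-\beta}$ without gating becomes $\sim C(\nu t)^{-\beta}$ with gating.

## 5. Generalization Gap Analysis

When reporting squared losses we clip predictions to the label range $[-1,1]$, and write $\bar f_t$ for the clipped predictor. The plot of gap against training loss is the planar set
$$\mathcal G(K)=\Big\{\big(\mathbb E\mathcal L_S(\bar f_t),\ \mathbb E\mathcal L_{\mathcal D}(\bar f_t)-\mathbb E\mathcal L_S(\bar f_t)\big):t\ge0\Big\}.$$

**Theorem 5.1.** *Under the hypotheses of Thm. 3.1, the Hausdorff distance between $\mathcal G(K)$ and $\mathcal G(\tilde K)$ is at most*
$$C\big(\varepsilon_n^{1/4}+n^{-1/4}+Mn^{-\alpha/2}\big).$$

This covers the whole run. During the initial transient the networks can differ, but neither has developed a gap.

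**Proposition 5.2.** *Take the ReLU and ReGLU kernels (1), and let $\mu$ be uniform.*

*1) Let the labels be random signs independent of $x$. There is $c>0$ such that, for every fixed integer $q\ge1$ and $n=\lfloor d^{q+1/2}\rfloor$,*
$$\liminf_{d\to\infty}\ \sup_t\,\mathbb E\|h_t\|_S\ge c/q .$$

*2) Let $b=0$, fix $d\ge3$, and let $y=f^*(x)$ be the product of the first three coordinates. Then $\liminf\mathbb E\|f_{t'}-\tilde f_t\|_1>0$ as $n,t\to\infty$, for any choice of $t'$.*

So the condition $\log n/\log d\to\infty$ and the bias are both needed in Thm. 3.1. The proofs are in App. E.

## 6. Conclusion

In the kernel regime, replacing ReLU by ReGLU asymptotically rescales the training clock and preserves the path. The rescaling is the ratio of condition numbers, and the equality of generalization gaps follows.

Our results concern squared loss, normalized inputs and fully connected kernels. They do not cover cross-entropy training of Transformers, or the finite-sample test predictions of GEGLU and SwiGLU. We also do not claim that the exponent $1/4$ is optimal.

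## References

- Bartlett, P., Mendelson, S. Rademacher and Gaussian complexities. *JMLR*, 2002.
- Barzilai, D., Shamir, O. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
- Basri, R., Jacobs, D., Kasten, Y., Kritchman, S. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- Bietti, A., Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- Chen, L., Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- Dauphin, Y., Fan, A., Auli, M., Grangier, D. Language modeling with gated convolutional networks. *ICML*, 2017.
- Flajolet, P., Sedgewick, R. *Analytic Combinatorics*. Cambridge, 2009.
- Geifman, A., et al. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
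- Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I. Mind the spikes. *NeurIPS*, 2023.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.
- Kirchner, K., Bolin, D. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.*, 2022.
- Lyu, X., Xu, Q., Yang, Z., Wen, P., Huang, Q. The devil is in the condition numbers: Why is GLU better than non-GLU structure? arXiv:2605.20749, 2026.
- Ma, S., Belkin, M. Diving into the shallows. *NeurIPS*, 2017.
- Mallinar, N., et al. Benign, tempered, or catastrophic. *NeurIPS*, 2022.
- Mayboroda, S., Maz'ya, V. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.*, 2014.
- Queiruga, A. F. Divine benevolence is an $x^2$: GLUs scale asymptotically faster than MLPs. arXiv:2602.14495, 2026.
- Rakhlin, A., Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
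- Shazeer, N. GLU variants improve Transformer. arXiv:2002.05202, 2020.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- Stein, M. *Interpolation of Spatial Data*. Springer, 1999.
- Stone, C. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- Wendland, H. *Scattered Data Approximation*. Cambridge, 2004.
- Yang, G. Tensor programs II. arXiv:2006.14548, 2020.

# Appendix

## A. Related Works

### A.1 GLU and its Variants

Lyu et al. (2026) identified the Hadamard structure of the gated NTK and made the observation that Thm. 5.1 formalizes. Queiruga (2026) reports a better approximation exponent for GLU as a function of width. Thm. 4.2 concerns training time at infinite width, so the two are compatible. The mechanism in Sec. 3.4 resembles EigenPro (Ma & Belkin, 2017), which damps the top eigenvalues explicitly. Gating also changes the eigenvectors and the interpolant.

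### A.2 Equivalence of Kernels

We take the singularity analysis of NTK coefficients from Chen & Xu (2021). The role of the bias was found by Basri et al. (2019).

The closest conceptual precedent is the theory of misspecified kriging (Stein, 1999). Kirchner & Bolin (2022) characterize asymptotically optimal prediction through covariances that are proportional up to a relatively compact operator, and App. D uses that idea. Their errors are averaged over a continuous random field drawn from one of the two models. This does not cover the fitting of independent label noise, or the path of gradient descent.

### A.3 Overfitting by Kernel Machines

Mallinar et al. (2022) predicted tempered overfitting for Laplace-type kernels. Barzilai & Shamir (2024) proved nearly tempered bounds under conditions on the eigenfunctions. These works estimate the risk of one predictor, whereas we need the difference of two to vanish.

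Combining a column bound with exchangeability follows Stone (1977). Lemma B.2(2) was suggested by the weighted positivity method of Mayboroda & Maz'ya (2014). The log-determinant step in Lemma B.4 follows Srinivas et al. (2010). The decomposition used for Prop. 5.2(1) is a simple form of that of Ghorbani et al. (2021).

## B. Comparing the Trajectories

Unless stated otherwise, $c,C>0$ depend only on the power series of the kernels. Dividing a kernel by a constant only rescales time, so from Lemma B.1 onward in this appendix all cusps equal $1$.

### B.1 Taylor Coefficients

We use the following case of singularity analysis (Flajolet & Sedgewick, 2009, Ch. VI). Suppose a function is analytic at every point of the closed unit disc except $1$. Suppose that near $1$ it is a convergent series $a_0-\gamma z+a_2z^2+a_3z^3+\cdots$ in $z=\sqrt{1-\rho}$. Then its $k$-th coefficient is $\frac\gamma{2\sqrt\pi}k^{-3/2}+O(k^{-5/2})$. If $\gamma=0$, the coefficient is $\big(\frac{3a_3}{4\sqrt\pi}+o(1)\big)k^{-5/2}$.

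*Proof of Prop. 2.1.* Each $g_l$ has nonnegative coefficients, is not a polynomial, and satisfies $g_l(1)=1$ and $g_l'(0)>0$. Since $b>0$, all coefficients of $u_1$ are positive. The same then holds for $u_L$, for $K_L$ and for the kernels (1).

If $|\rho|\le1$ and $\rho\ne1$, then $|u_0|<1$, so $|u_l|<1$ for every $l$. All the functions in (1) and (2) are therefore analytic at $\rho$.

Suppose $u_l=1-c_lz^2+O(z^3)$ is analytic in $z$, with $c_l>0$. This holds for $l=0$ with $c_0=1-b$. Then
$$\theta=\arccos u_l=2\arcsin\sqrt{(1-u_l)/2}=\sqrt{2c_l}\,z+O(z^2)$$
is analytic in $z$. So are $\psi'(u_l)=1-\theta/\pi$ and $\psi(u_l)=1-\theta^2/2+O(\theta^3)$. Writing $-\gamma_l$ for the coefficient of $z$ in $K_l$, we get
$$c_{l+1}=g_l'(1)c_l,\qquad \gamma_{l+1}=g_l'(1)\gamma_l+K_l(1)\frac{\sqrt{2c_l}}\pi,\qquad\gamma_0=0.\tag{4}$$
Thus $\gamma_L>0$. In (1), only $\psi'(u)$ has a term linear in $z$, which gives $\gamma_*$. ∎

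**Lemma B.1.** *The kernel $\Lambda$ has cusp $1$. Let $\Gamma=2\Lambda-\Lambda^2$, and let $K$ have cusp $1$. On any finite list of points, and for every integer $q\ge1$,*
$$\boldsymbol\Lambda^{\odot q}\preceq q\boldsymbol\Lambda,\qquad0\preceq\boldsymbol\Gamma\preceq2\boldsymbol\Lambda,\qquad c\boldsymbol\Lambda\preceq\mathbf K\preceq C\boldsymbol\Lambda .$$
*Moreover, $\mathbf K-\boldsymbol\Lambda=\boldsymbol\Gamma^{1/2}\mathbf Z\boldsymbol\Gamma^{1/2}$ with $\|\mathbf Z\|\le C$.*

*Proof.* The subordination formula
$$\Lambda^q=\frac q{2\sqrt\pi}\int_0^\infty e^{-v(1-\rho)}v^{-3/2}e^{-q^2/(4v)}\,dv$$
gives $0<\Lambda^q[k]\le q\Lambda[k]$ and $\Gamma[k]>0$. Since $\Lambda=1-z+\cdots$ and $\Gamma=1-z^2+z^3+\cdots$, the cusp of $\Lambda$ is $1$ and $\Gamma[k]\asymp(k+1)^{-5/2}$. Hence $K[k]\asymp\Lambda[k]$ and $|K[k]-\Lambda[k]|\le C\Gamma[k]$.

Hadamard powers of a Gram matrix are positive semidefinite, so inequalities between coefficients pass to matrices. The factorization is equivalent to $\pm(\mathbf K-\boldsymbol\Lambda)\preceq C\boldsymbol\Gamma$. ∎

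### B.2 Hadamard Product Inequalities

For $\mathbf A\succ0$, put
$$p_i(\mathbf A)=1/(\mathbf A^{-1})_{ii}=\min\{v^\top\mathbf Av:v_i=1\}.$$

**Lemma B.2.** *Let $\mathbf A\succ0$ and $p_i=p_i(\mathbf A)$.*

*1) $\mathbf A\odot\mathbf A\succeq\operatorname{diag}(p_i^2)$.*

*2) If $\mathbf A$ has unit diagonal and $c=\mathbf A^{-1}e_j$, then*
$$\sum_{i\ne j}p_i^2c_i^2+c^\top(2\mathbf A-\mathbf A\odot\mathbf A)\,c\le2 .$$

*Proof.* **1)** Factor $\mathbf A=\mathbf L\mathbf L^\top=\mathbf U\mathbf U^\top$, with $\mathbf L$ lower and $\mathbf U$ upper triangular. The squared pivots are minima of $v^\top\mathbf Av$ over subsets of $\{v_i=1\}$, so $L_{ii}^2,U_{ii}^2\ge p_i$. For any $v$, the matrix $\mathbf L^\top\operatorname{diag}(v)\mathbf U$ is a product of upper triangular matrices. Therefore
$$v^\top(\mathbf A\odot\mathbf A)v=\|\mathbf L^\top\operatorname{diag}(v)\mathbf U\|_F^2\ge\sum_iv_i^2L_{ii}^2U_{ii}^2\ge\sum_iv_i^2p_i^2 .$$

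**2)** Write $A_{ik}=v_i^\top v_k$ with unit vectors $v_i$. Put $w=\sum_ic_iv_i$ and $\mathbf T=\sum_ic_iv_iv_i^\top$. Then
$$w^\top v_i=\delta_{ij},\qquad\|w\|^2=c_j=c^\top\mathbf Ac,\qquad\mathbf Tw=c_jv_j .$$
Expanding the square gives
$$\|\mathbf T-wv_j^\top-v_jw^\top\|_F^2=\|\mathbf T\|_F^2-4c_j+(2c_j+2)=2-c^\top(2\mathbf A-\mathbf A\odot\mathbf A)c .$$

Multiply the matrix on the left, on both sides, by the orthogonal projection $\Pi$ onto $v_j^\perp$. Its norm does not increase, and it becomes $\sum_{i\ne j}c_i(\Pi v_i)(\Pi v_i)^\top$.

The Gram matrix $\mathbf A'$ of $(\Pi v_i)_{i\ne j}$ is a Schur complement of $\mathbf A$. Its inverse is $\mathbf A^{-1}$ with row and column $j$ deleted, so $p_i(\mathbf A')=p_i$. By part 1, the squared norm of the projected matrix is at least $\sum_{i\ne j}p_i^2c_i^2$. ∎

Now fix $N\ge n$ points in the support of $\mu$, with repetitions allowed, and $r>0$. Set
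$$a=1+r,\qquad\mathbf A=\boldsymbol\Lambda+r\mathbf I,\qquad\mathbf Q=\mathbf A^{-1},\qquad p_i=p_i(\mathbf A).$$

**Lemma B.3.** *1) For every $j$, $\ \sum_i(p_iQ_{ij})^2\le3$ and $\|\boldsymbol\Gamma^{1/2}\mathbf Qe_j\|^2\le2$.*

*2) For every integer $q\ge1$,*
$$\mathbf A\succeq\frac a{2q}\operatorname{diag}\big([1-(1-p_i/a)^q]^2\big).$$

*3) $\operatorname{diag}(p_i^2)\preceq2a\mathbf A$ and $\operatorname{diag}(p_i^{3/2})\preceq C\sqrt a\,\mathbf A$.*

*For distinct points, these statements also hold at $r=0$.*

*Proof.* **1)** Apply Lemma B.2(2) to $\hat{\mathbf A}=\mathbf A/a$, and use
$$2a\mathbf A-\mathbf A\odot\mathbf A=\boldsymbol\Gamma+2r\boldsymbol\Lambda+r^2\mathbf I\succeq\boldsymbol\Gamma .$$
The term $i=j$ of the sum equals $1$.

**2)** Put $\hat p_i=p_i/a$. The matrix $\hat{\mathbf A}-\hat p_ie_ie_i^\top$ is positive semidefinite, and so is its $q$-th Hadamard power. This says that $p_i(\hat{\mathbf A}^{\odot q})\ge1-(1-\hat p_i)^q$. Apply Lemma B.2(1) to $\hat{\mathbf A}^{\odot q}$, and note that Lemma B.1 gives
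$$\hat{\mathbf A}^{\odot2q}=a^{-2q}\boldsymbol\Lambda^{\odot2q}+(1-a^{-2q})\mathbf I\preceq2q\hat{\mathbf A}.$$

**3)** The first claim is the case $q=1$. For the second, sum part 2 over $q=2^l$, $l\ge0$, with weights $2^{-l/2}$. In entry $i$, the term with $1\le2^l\hat p_i<2$ already contributes $ca\hat p_i^{3/2}$.

For distinct points $\boldsymbol\Lambda\succ0$, so we may let $r\to0$. ∎

### B.3 Averaging over the Points

Define the successive pivots
$$\pi_k(r)=\inf\{v^\top(\boldsymbol\Lambda+r\mathbf I)v:\ v_k=1,\ v_l=0\text{ for }l>k\}.$$
As $r\downarrow0$ they decrease to $\pi_k(0)\le1$. Put $\varepsilon=\frac1N\sum_k\pi_k(0)\le1$.

**Lemma B.4.** *We have $\varepsilon\le C\varepsilon_n$, and*
$$\sum_ip_i\le N(\varepsilon+3r),\qquad\|\boldsymbol\Gamma^{1/2}\mathbf Q\|_F^2\le2N\min\{1,\varepsilon/r\}.$$

*Proof.* **1) The bound on $\varepsilon$.** All but $\mathcal N(\delta)$ of the points have a predecessor within distance $\delta$. For these, $\pi_k(0)\le2-2e^{-\delta/\sqrt2}\le2\delta$. So $\varepsilon\le2\delta+\mathcal N(\delta)/N$.

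Next, $\pi_k(1)\ge1+\pi_k(0)$ and $\prod_k\pi_k(1)=\det(\mathbf I+\boldsymbol\Lambda)$. The part of $\boldsymbol\Lambda$ of degree below $q$ has rank at most $d^q$, and the rest has trace at most $CNq^{-1/2}$. Therefore
$$N\varepsilon\log2\le\log\det(\mathbf I+\boldsymbol\Lambda)\le d^q\log(1+N)+CNq^{-1/2}.$$
Taking $q=\lfloor\log N/(2\log d)\rfloor$ gives $\varepsilon\le C\sqrt{\log d/\log n}$. If this $q$ is zero, use $\varepsilon\le1$.

**2) The sum of the $p_i$.** Let $0<r'<r$, and let primes refer to ridge $r'$. The minimum defining $p_i'$ is attained at $p_i'\mathbf Q'e_i$. Testing $p_i$ on this vector gives $p_i\le p_i'+r\|p_i'\mathbf Q'e_i\|^2$. Sum over $i$, use $p_i'\le\pi_i(r')$ and Lemma B.3(1), and let $r'\to0$.

**3) The Frobenius norm.** The bound $2N$ is Lemma B.3(1). For the other bound, let $c^{(k)}$ be the last column of the inverse of the leading $k\times k$ block of $\boldsymbol\Lambda+r'\mathbf I$, padded with zeros. Block inversion gives $\mathbf Q'=\sum_k\pi_k(r')c^{(k)}c^{(k)\top}$. Applying Lemma B.3(1) to each leading block,
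$$\operatorname{Tr}(\mathbf Q\boldsymbol\Gamma)\le\operatorname{Tr}(\mathbf Q'\boldsymbol\Gamma)\le2\sum_k\pi_k(r')\xrightarrow[r'\to0]{}2N\varepsilon .$$
Finally, $\mathbf Q^2\preceq\mathbf Q/r$. ∎

**Lemma B.5.** *Under Assumption 2.2, the vector $\mathbf f=(f^*(x_i))_{i\le N}$ satisfies*
$$\frac aN\,\mathbf f^\top\mathbf Q\mathbf f\le M^2(a/N)^{2\alpha}.$$

*Proof.* We use the ridge identity
$$\mathbf f^\top\mathbf Q\mathbf f=\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\frac1r\sum_i\big(g(x_i)-f^*(x_i)\big)^2\Big\}.$$
If $f^*\in\mathcal H$, take $g=f^*$.

In the Lipschitz case, constants may depend on $d$ and $f^*$. Put $w=(a/N)^{1/d}$. We must show $\mathbf f^\top\mathbf Q\mathbf f\le Cw^{1-d}$. If $w\ge1$, then $r\ge1$ and $g=0$ suffices. So assume $w<1$.

Extend $f^*$ to a compactly supported Lipschitz function on $\mathbb R^d$. Differences of mollifications at dyadic scales give $f^*=\sum_{j\ge0}v_j$. The $v_j$ are supported in a fixed ball, and their derivatives of order $l\ge0$ are bounded by $C_l2^{j(l-1)}$.

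Let $\varphi_j$ be the indicator of the $2^{1-j}$-neighborhood of the points, mollified at scale $2^{-j}$. It equals $1$ at each point, its support has volume at most $CN2^{-jd}$, and its derivatives of order $l$ are bounded by $C_l2^{jl}$. Interpolating between integer Sobolev norms gives
$$\|v_j\|_{\mathcal H}^2\le C2^{j(d-1)},\qquad\|\varphi_jv_j\|_{\mathcal H}^2\le CN2^{-j}.$$

Choose $j_0\ge0$ with $2^{-j_0}\asymp w$.

- If $r\ge1$, take $g=\sum_{j\le j_0}v_j$. The objective is at most $C(w^{1-d}+Nw^2/r)\le Cw^{1-d}$.
- If $r<1$, add $\sum_{j>j_0}\varphi_jv_j$ to this $g$. It now interpolates, and its squared norm is at most $C(w^{1-d}+Nw)\le Cw^{1-d}$. ∎

### B.4 Comparing the Resolvents

Let $\vartheta=\arccos(15/16)$. Take $s\in\mathbb C$ with $|s|=r$ and $|\arg s|\le\pi-\vartheta$. Define
$$\mathbf Q_K=(\mathbf K+s\mathbf I)^{-1},\qquad\mathbf R_K=\operatorname{diag}(\mathbf Q_K)^{-1}\mathbf Q_K .$$
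For $\lambda\ge0$,
$$\operatorname{Re}\big[e^{-\mathrm i\arg(s)/2}(\lambda+s)\big]=(\lambda+r)\cos(\arg(s)/2)\ge c(\lambda+r).$$
Hence $|\lambda+s|\asymp\lambda+r$ and $\operatorname{Re}[e^{\mathrm i\arg(s)/2}/(\lambda+s)]\ge c/(\lambda+r)$. By the spectral theorem and Lemma B.1,
$$c\le p_i\,|(\mathbf Q_K)_{ii}|\le C,\qquad\|\mathbf A^{1/2}\mathbf Q_K\mathbf A^{1/2}\|\le C,\qquad\mathbf Q_\Lambda=\mathbf Q\mathbf U\ \text{ with }\|\mathbf U\|\le C.\tag{5}$$

**Proposition B.6.** *Uniformly in $s$ and in the points:*

*1) $\|s\mathbf Q_K\mathbf f\|^2+\|\mathbf R_K\mathbf f\|^2\le Ca\,\mathbf f^\top\mathbf Q\mathbf f$, and $\|\mathbf R_\Lambda\|_F^2\le CN$.*

*2) $\|s(\mathbf Q_\Lambda-\mathbf Q_K)\|_F^2\le CN\varepsilon$.*

*3) $\sum_i\|e_i^\top(\mathbf R_\Lambda-\mathbf R_K)\|\le CN\varepsilon^{1/4}$.*

*Proof.* **1)** Both $r^2\mathbf I$ and $\operatorname{diag}(p_i^2)$ are at most $2a\mathbf A$. By (5), the first expression is at most $Ca\|\mathbf A^{1/2}\mathbf Q_K\mathbf f\|^2\le Ca\,\mathbf f^\top\mathbf Q\mathbf f$. Also $\|\mathbf R_\Lambda\|_F\le C\|\operatorname{diag}(p_i)\mathbf Q\|_F\le C\sqrt N$, by Lemma B.3(1).

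**2)** Put $\boldsymbol\Delta=\mathbf Q_\Lambda-\mathbf Q_K=\mathbf Q_K(\mathbf K-\boldsymbol\Lambda)\mathbf Q_\Lambda$. Then
$$\mathbf A^{1/2}\boldsymbol\Delta=(\mathbf A^{1/2}\mathbf Q_K\mathbf A^{1/2})\,(\mathbf A^{-1/2}\boldsymbol\Gamma^{1/2})\,\mathbf Z\,(\boldsymbol\Gamma^{1/2}\mathbf Q)\,\mathbf U .$$
Every factor except $\boldsymbol\Gamma^{1/2}\mathbf Q$ has bounded operator norm. Lemma B.4 gives
$$\Theta:=\|\mathbf A^{1/2}\boldsymbol\Delta\|_F^2\le CN\min\{1,\varepsilon/r\}.\tag{6}$$
The claim follows from $\|s\boldsymbol\Delta\|_F^2\le r\Theta$.

**3)** We have
$$\mathbf R_\Lambda-\mathbf R_K=\operatorname{diag}(\mathbf Q_K)^{-1}\big(\boldsymbol\Delta-\operatorname{diag}(\boldsymbol\Delta)\mathbf R_\Lambda\big).$$
With $z_i=p_i|\Delta_{ii}|$, row $i$ therefore has norm at most $Cp_i\|e_i^\top\boldsymbol\Delta\|+Cz_i\|e_i^\top\mathbf R_\Lambda\|$.

For the first term, Lemma B.3(3) gives $\sum_ip_i^{3/2}\|e_i^\top\boldsymbol\Delta\|^2\le C\sqrt a\,\Theta$. By Cauchy–Schwarz, Lemma B.4 and (6),
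$$\Big(\sum_ip_i\|e_i^\top\boldsymbol\Delta\|\Big)^2\le C\sqrt a\,\Theta\sum_i\sqrt{p_i}\le CN^2\sqrt{(1+r)(\varepsilon+3r)}\,\min\{1,\varepsilon/r\}\le CN^2\sqrt\varepsilon .$$
The last step follows by treating $r\le\varepsilon$ and $r>\varepsilon$ separately.

For the second term, (5) gives $z_i\le C$. Also
$$z_i\le p_i\|\mathbf A^{-1/2}e_i\|\,\|\mathbf A^{1/2}\boldsymbol\Delta e_i\|=\sqrt{p_i}\,\|\mathbf A^{1/2}\boldsymbol\Delta e_i\| .$$
Hence
$$\sum_iz_i^2\le C\sum_iz_i\le C\Big(\Theta\sum_ip_i\Big)^{1/2}\le CN\sqrt\varepsilon .$$
By Cauchy–Schwarz and part 1, $\sum_iz_i\|e_i^\top\mathbf R_\Lambda\|\le CN\varepsilon^{1/4}$. ∎

### B.5 Proof of Theorem 3.1

By the triangle inequality we may take $\tilde K=\Lambda$.

**1) Ridge predictors.** Let $\mathbf k(x)=(K(x,x_i))_{i\le n}$ and $g_s^K(x)=\mathbf k(x)^\top(\mathbf K+s\mathbf I)^{-1}\mathbf y$. On the training inputs, with $N=n$, its values are $\mathbf y-s\mathbf Q_K\mathbf y$.

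For unseen inputs, append an independent sample, so that $N=n+1$. By block inversion, $(\mathbf R_K\mathbf y)_i$ is $y_i$ minus the ridge prediction at $x_i$ from the other $n$ samples. Exchangeability gives
$$\mathbb E\|g_s^K-g_s^\Lambda\|_1=\frac1N\,\mathbb E\sum_i\big|[(\mathbf R_\Lambda-\mathbf R_K)\mathbf y]_i\big| .$$

Write $\mathbf y=\mathbf f+\boldsymbol\xi$. Given the inputs, the $\xi_i$ are independent and centered, with variance at most $1$. Thus $\mathbb E_\xi|v^\top\boldsymbol\xi|^2\le\|v\|^2$ for every $v$.

Take $s=\zeta n/t$ with $|\zeta|\ge1$. Lemma B.5 gives $\frac aN\mathbf f^\top\mathbf Q\mathbf f\le|\zeta|B_{n,t}^2$. Apply Prop. B.6(1) to the signal and Prop. B.6(2,3) to the noise:
$$\mathbb E\|g^K_s-g^\Lambda_s\|_S\le C\big(\varepsilon_n^{1/2}+|\zeta|^{1/2}B_{n,t}\big),\qquad\mathbb E\|g^K_s-g^\Lambda_s\|_1\le C\big(\varepsilon_n^{1/4}+|\zeta|^{1/2}B_{n,t}\big).\tag{7}$$
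Using also $\varepsilon\le1$, $\|\mathbf R_\Lambda\|_F^2\le CN$ and $\|s\mathbf Q_K\|\le C$, the same argument gives
$$\mathbb E\|g_s^K\|_S+\mathbb E\|g_s^K\|_1\le C\big(1+|\zeta|^{1/2}B_{n,t}\big).\tag{8}$$

**2) Gradient flow.** Let the contour $\mathcal C$ come in along the ray $\arg\zeta=-(\pi-\vartheta)$, follow the unit circle through $1$, and leave along $\arg\zeta=\pi-\vartheta$. By the residue theorem,
$$\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^\zeta}{\lambda+\zeta n/t}\,\frac{d\zeta}\zeta=\frac{1-e^{-t\lambda/n}}\lambda\qquad(\lambda\ge0).$$
The right side, read as $t/n$ at $\lambda=0$, is the spectral filter of (3). Therefore
$$f_t=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^\zeta\,g^K_{\zeta n/t}\,\frac{d\zeta}\zeta .\tag{9}$$
Since $e^\zeta$ decays exponentially along $\mathcal C$, integrating (7) proves the theorem for finite $t$.

The vector $\mathbf k(x)$ lies in the range of $\mathbf K$, so $f_t$ converges pointwise as $t\to\infty$. Fatou's lemma gives the case $t=\infty$. ∎

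## C. Proof of the Condition Number Results

### C.1 Proof of Theorem 3.2

Normalize the cusps to $1$. Constants may now depend on $d$ and $\mathcal D$.

**1) Extreme eigenvalues.** The law of large numbers for the feature covariance operator gives $\lambda_{\max}(\mathbf K)/n\to\lambda_1(K)$. The inputs are almost surely distinct. With $\mathbf Q=\boldsymbol\Lambda^{-1}$, part 1 therefore follows once we show $\|\mathbf K^{-1}-\mathbf Q\|/\|\mathbf Q\|\to0$.

Put $\mathbf E=\mathbf K-\boldsymbol\Lambda$. Then $\mathbf Q-\mathbf K^{-1}=\mathbf Q(\mathbf E-\mathbf E\mathbf K^{-1}\mathbf E)\mathbf Q$, so Lemma B.1 gives
$$\|\mathbf K^{-1}-\mathbf Q\|\le C\|\boldsymbol\Gamma^{1/2}\mathbf Q\|^2 .$$

Let $\delta_j$ be the distance from $x_j$ to its nearest neighbor, and $\delta=\min_j\delta_j$. We use three facts.

- Packing gives $\delta\le Cn^{-1/(d-1)}$.
- Testing $\boldsymbol\Lambda$ on a closest pair gives $\|\mathbf Q\|\ge1/\delta$.
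- $Q_{jj}$ is the least squared $\mathcal H$-norm of an interpolant of $e_j$. A smooth bump of radius $\delta_j$ has squared norm at most $C/\delta_j$, so $p_j\ge c\delta_j$.

Fix $H>1$. Put $J=\{j:\delta_j\le H\delta\}$ and $q=\lceil1/(cH\delta)\rceil$. Lemma B.3(2) gives $\boldsymbol\Lambda\succeq\operatorname{diag}(\mathbf 1_{J^c})/(8q)$, and hence $\|\mathbf Q_{J^cJ^c}\|\le8q$.

Split the columns of $\boldsymbol\Gamma^{1/2}\mathbf Q$ into $J$ and $J^c$. Use Lemma B.3(1) on $J$ and $\boldsymbol\Gamma\preceq2\boldsymbol\Lambda$ on $J^c$. This gives $\|\boldsymbol\Gamma^{1/2}\mathbf Q\|^2\le2|J|+16q$, so
$$\frac{\|\mathbf K^{-1}-\mathbf Q\|}{\|\mathbf Q\|}\le C\Big(\delta|J|+\delta+\frac1H\Big).$$
As $H$ is arbitrary, it remains to show that $\delta|J|\to0$ in probability.

**2) Few points are nearly as close as the closest pair.** Constants in this step may depend on $H$. Fix $\theta>0$. For dyadic $w$, let $\Omega_w$ be the event that $w<\delta\le2w$ and $\delta|J|>\theta$.

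Consider the $2^d$ grids of cubes of side $8Hw$, shifted by vectors in $\{0,4Hw\}^d$. Two points within distance $2Hw$ share a cube in at least one grid. On $\Omega_w$ the points are $w$-separated, so each cube holds at most $C$ of them. Some grid therefore has at least $c\theta/w$ cubes holding two or more points.

Fix a grid, and divide each cube into $D=D(d,H)$ parts of diameter at most $w$. Condition on which cube contains each point. The points remain independent, and those in the same cube are identically distributed. Two chosen points of a cube share a part with probability at least $1/D$, independently across cubes. On $\Omega_w$ this never happens, so
$$\mathbb P(\Omega_w)\le2^d(1-1/D)^{c\theta/w}.$$
The sum over dyadic $w\le Cn^{-1/(d-1)}$ tends to zero. This proves part 1.

**3) Discrete steps.** Let $\eta=1/\lambda_1(K)$. We claim that $f^{(k)}-f_t\to0$ in probability, in both norms, whenever $n,k\to\infty$ and $t/(\eta k)\to1$.

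With probability tending to one, $\eta\|\mathbf K\|/n\le3/2$. Cut $\mathcal C$ at $|\zeta|=7k/4$, and close it by the arc crossing the negative axis. Call the result $\mathcal C_k$. With $s=\zeta n/(\eta k)$, the residue theorem gives
$$f^{(k)}=\frac1{2\pi\mathrm i}\oint_{\mathcal C_k}\Big(1+\frac\zeta k\Big)^kg_s^K\,\frac{d\zeta}\zeta,\qquad f_t=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{\zeta t/(\eta k)}g_s^K\,\frac{d\zeta}\zeta .$$

On the rays and the closing arc of $\mathcal C_k$, put $v=|\zeta|/k\le7/4$. There,
$$|1+\zeta/k|^2\le1-\tfrac{15}8v+v^2\le1-\tfrac v8,\qquad\text{so}\qquad|1+\zeta/k|^k\le e^{-|\zeta|/16}.$$
On the closing arc $\|(\mathbf K+s\mathbf I)^{-1}\|\le4\eta/n$, so $|g_s^K|\le4\eta K(1)$ and its contribution vanishes. On the rest of the contour both weights converge to $e^\zeta$. Dominated convergence and (8) prove the claim.

The hypothesis $k_n/\tilde k_n\to\chi$ says that $\eta k_n/(\tilde\eta\tilde k_n)\to1$. Apply the claim to both kernels with $t=\eta k_n$, and then apply Thm. 3.1. ∎

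### C.2 Proof of Corollary 3.3

**1) Two layers.** The cusps are equal. Since $\psi(0)=1/\pi$ and $K(1)=\omega+1$, we have $\omega/\pi\le\lambda_1(K)\le\omega+1$.

The bracket in (1) has nonnegative coefficients in $u$, constant term $(\omega+1)/\pi$, and diagonal value $\omega+2$. Also $\lambda_1(u)=1/r_{\rm eff}$. Schur's bound $\lambda_{\max}(\mathbf A\odot\mathbf B)\le\max_iA_{ii}\,\lambda_{\max}(\mathbf B)$, passed to the limit of kernel matrices, gives the upper estimate in
$$\frac{\omega+1}{\pi r_{\rm eff}}\le\lambda_1(\tilde K)\le\frac{\omega+2}{r_{\rm eff}}.$$
The lower estimate comes from the constant term.

**2) Depth $L$.** For ReLU, $K_l(1)=l+1$. So (4) gives $\gamma_L=\gamma_*L(L+1)/2$, and $\lambda_1(K_L)\ge1/\pi$.

For ReGLU, $\tilde K_l(1)=2^{l+1}-1$ and $c_l=2^lc_0$. So $\tilde\gamma_L\ge(2^L-1)2^{(L-1)/2}\gamma_*$, and $\lambda_1(\tilde K_L)\le\tilde K_L(1)\le3(2^L-1)$. Substituting these into $\chi$ gives the bound. ∎

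## D. Proof of the Smooth Gate Results

### D.1 Proof of Proposition 4.1

The ReLU case is Prop. 2.1. Otherwise $\phi(z)=zG(z)$, where $G$ is the Gaussian or logistic distribution function. Its characteristic function $\varphi(\xi)$ is $e^{-\xi^2/2}$ or $\pi\xi/\sinh(\pi\xi)$.

The Fourier transform of $\phi''$ is $\varphi-\xi\varphi'$, which is positive. Put $W(\xi)=(\varphi-\xi\varphi')e^{-\xi^2/2}$. Then $\log W(\xi)=-(\nu+o(1))\xi^2/2$, with $\nu=2$ for GELU and $\nu=1$ for SiLU.

Gaussian integration by parts gives $F''(u)=2\,\mathbb E[\phi''(Z)\phi''(Z')]$. By Fourier inversion,
$$F^{(k+2)}(b)=c\iint_{(0,\infty)^2}(\xi\xi')^k\big(e^{b\xi\xi'}+(-1)^ke^{-b\xi\xi'}\big)W(\xi)W(\xi')\,d\xi\,d\xi'>0 .$$
The values $F(b)$ and $F'(b)$ are also positive, because $F$ has nonnegative coefficients in $u$.

Substitute $(\xi,\xi')=\sqrt k\,(v,v')$ and drop the power of $k$. The first summand becomes $\exp[k\Psi(v,v')+o(k)(1+v^2+v'^2)]$, uniformly in $(v,v')$, where
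$$\Psi(v,v')=\log(vv')+bvv'-\tfrac\nu2(v^2+v'^2).$$
This function tends to $-\infty$ quadratically and has its unique maximum at $v=v'=(\nu-b)^{-1/2}$. The complement of any neighborhood of that point therefore contributes an exponentially small fraction, with or without an extra factor $vv'$. The second summand is negligible because $b>0$. It follows that
$$F^{(k+1)}(b)/F^{(k)}(b)\sim k/(\nu-b).$$

As a series in $\rho$, $F[k]=(1-b)^kF^{(k)}(b)/k!$. So $F[k]=o(F'[k])$. For both $F$ and $F'$, the ratio of the $(k-1)$-th coefficient to the $k$-th tends to $(\nu-b)/(1-b)$. Multiplying such a series by $u=b+(1-b)\rho$ multiplies its coefficients by $\nu+o(1)$. Thus $K[k]\sim\nu F'[k]$ and $\tilde K[k]\sim\nu^2F'[k]$. ∎

### D.2 Proof of Theorem 4.2

Rescale so that $\nu=1$.

**1) Training predictions.** Given $\theta>0$, choose $q$ with $|\tilde K[k]/K[k]-1|\le\theta$ for $k\ge q$. The terms of degree below $q$ have rank at most $d^q$. Hence
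$$\tilde{\mathbf K}-\mathbf K=\mathbf K^{1/2}\mathbf Z\mathbf K^{1/2},\qquad\|\mathbf Z\|_F\le\theta\sqrt n+Cd^{q/2}.$$
Both $\|\mathbf Q_K\mathbf K^{1/2}\|$ and $\|\mathbf Q_{\tilde K}\mathbf K^{1/2}\|$ are at most $C|s|^{-1/2}$, so $\|s(\mathbf Q_K-\mathbf Q_{\tilde K})\|_F\le C\|\mathbf Z\|_F$. By (9), the noise contributes at most $C(\theta+d^{q/2}/\sqrt n)$, for all $t$.

For the signal, every polynomial $g$ lies in the RKHS of $K$, and
$$\|e^{-t\mathbf K/n}\mathbf f\|_S\le\|f^*-g\|_S+\|g\|_K/\sqrt t .$$
The same holds for $\tilde K$. Polynomials are dense in $L^2(\mu)$, which proves part 1.

**2) Population flow.** Let $J$ map the feature space of $x\mapsto(\sqrt{K[k]}\,x^{\otimes k})_k$ to $L^2(\mu)$. The two integral operators are $T=JJ^*$ and $\tilde T=J(I+Z)J^*$. Here $Z$ multiplies the finite-dimensional block of degree $k$ by $\tilde K[k]/K[k]-1$, so $Z$ is compact. Also $T\preceq C\tilde T$.

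Put $v_s=J^*(T+s)^{-1}f^*$ and $r=|s|$. The resolvent identity gives
$$\big\|s[(T+s)^{-1}-(\tilde T+s)^{-1}]f^*\big\|_2=\|s(\tilde T+s)^{-1}JZv_s\|_2\le C\sqrt r\,\|Zv_s\|.\tag{10}$$

Set $\mathcal E(t)=\mathcal E(1)$ for $t<1$. The spectral measure $m$ of $T$ at $f^*$ satisfies $m([0,\lambda])\le e^2\|e^{-T/\lambda}f^*\|_2^2\le C\mathcal E(1/\lambda)$. Since $\beta<1$,
$$\|v_s\|^2\le C\int\frac{dm(\lambda)}{\lambda+r}\le C\sum_{j\ge0}\frac{\mathcal E(2^{-j}/r)}{2^jr}\le C\,\frac{\mathcal E(1/r)}r .$$

The quantity $\mathcal E(1/r)/r$ tends to infinity as $r\to0$. If $g$ is an eigenfunction of $T$ with positive eigenvalue, then $\langle v_s,J^*g\rangle$ stays bounded, and $v_s$ lies in the closed span of these vectors $J^*g$. So the bounded family $v_s\sqrt{r/\mathcal E(1/r)}$ tends weakly to zero.

By compactness of $Z$, (10) is $o(\sqrt{\mathcal E(1/r)})$ as $r\to0$. It is $O(\sqrt{\mathcal E(1/r)})$ for all $r$. Now apply the population form of (9), with $s=\zeta/t$. Since $\mathcal E(t/|\zeta|)\le|\zeta|^\beta\mathcal E(t)$, dominated convergence proves part 2. ∎

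## E. Proof of the Generalization Gap Results

### E.1 Proof of Theorem 5.1

Normalizing the cusps to $1$ does not change the plots. Put $T=\sqrt n$, so that $B_{n,T}\le2Mn^{-\alpha/2}$.

**1) Late stage.** The clipped squared loss is $4$-Lipschitz in the prediction. For $t\ge T$, Thm. 3.1 therefore puts the points of the two plots at time $t$ within the stated distance.

**2) Early stage.** Equation (3) is the gradient flow of $\mathcal L_S/2$ in the RKHS of $K$. Hence
$$\|f_t\|_K^2\le t\int_0^t\|\partial_\tau f_\tau\|_K^2\,d\tau\le t/2 .$$
A ball of radius $R$ in this space has Rademacher complexity $O(R\sqrt{K(1)/n})$. By symmetrization and contraction (Bartlett & Mendelson, 2002), the expected gap has absolute value at most $Cn^{-1/4}$ for $t\le T$.

Let $\ell(t)=\mathbb E\mathcal L_S(\bar f_t)$ and $\mathcal L^*=\mathcal L_{\mathcal D}(f^*)$. Clipping does not increase the loss, and no predictor has population loss below $\mathcal L^*$. Thus
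$$\mathcal L^*-Cn^{-1/4}\le\ell(t)\le\ell(0)=\mathbb Ey^2\qquad(t\le T).$$
With $r=n/T$, we have $e^{-2\lambda/r}\le r/(\lambda+r)$. Lemmas B.1 and B.5 then give
$$\ell(T)\le\mathcal L^*+\mathbb E\|e^{-\mathbf K/r}\mathbf f\|_S^2\le\mathcal L^*+\min\{1,CB_{n,T}^2\}.$$

Since $\ell$ is continuous, the early part of the plot is within Hausdorff distance $C(n^{-1/4}+B_{n,T})$ of the segment $[\mathcal L^*,\mathbb Ey^2]\times\{0\}$. This segment does not depend on the kernel. ∎

### E.2 Proof of Proposition 5.2

**1) Polynomial sample size.** Put $\tau=\sum_{k>q}K[k]$ and write $\mathbf K=\mathbf K_{\le q}+\tau\mathbf I+\mathbf E$, where $\mathbf K_{\le q}$ collects the degrees up to $q$. This first term has rank $O(d^q)=o(n)$. The matrix $\mathbf E$ has zero diagonal and $|E_{ij}|\le K(1)|x_i^\top x_j|^{q+1}$, so
$$\mathbb E\|\mathbf E\|_F^2=O(n^2d^{-q-1})=o(n).$$
The empirical spectral distribution of $\mathbf K$ therefore converges in probability to the point mass at $\tau$. Likewise, that of $\tilde{\mathbf K}$ converges to the point mass at $\tilde\tau$.

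Given the inputs, each squared residual norm is a quadratic form in the random signs, with variance at most $2/n$. So at time $n/\tau$ the two residual norms converge in probability to $e^{-1}$ and $e^{-\tilde\tau/\tau}$.

By (1), $\tilde K[k]\ge bK[k]+(1-b)K[k-1]$. Hence
$$\tilde\tau\ge\tau+(1-b)K[q]\ge(1+c/q)\tau .$$
The cusps are equal, so $h_t$ compares the two networks at equal times, and the claim follows.

**2) No bias.** When $b=0$, the ReLU kernel is an even function of $\rho$ plus a linear one. Every $f_{t'}$ is therefore orthogonal to $f^*$ in $L^2(\mu)$. Since $|f^*|\le1$, this gives $\|f_{t'}-f^*\|_1\ge\|f^*\|_2^2$.

On the other hand $\tilde K[3]>0$, so $f^*$ lies in the RKHS of $\tilde K$. With noiseless labels,
$$\|\tilde f_t-f^*\|_{\tilde K}\le\|f^*\|_{\tilde K},\qquad\|\tilde f_t-f^*\|_S^2\le\|f^*\|_{\tilde K}^2/t .$$
The empirical and population feature covariance operators differ by at most $\tilde K(1)/\sqrt n$ in expected operator norm. Hence $\mathbb E\|\tilde f_t-f^*\|_2^2\to0$, and the triangle inequality completes the proof. ∎
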